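# A Black-Box Framework for Outlier-Robust PCA with Approximate Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to make an approximate solver for constrained PCA robust to any fixed fraction $\rho<1$ of arbitrary outliers. We work in the spiked model, with sub-Gaussian factors that give no mass to hyperplanes. We assume a solver that is accurate within a factor $\Phi$ on all positive semidefinite inputs, and an exact projection onto the feasible directions. The method returns at most $\lfloor 1/(1-\rho)\rfloor$ estimates, so a single estimate when $\rho<1/2$. For one feasible spike of strength $\lambda$ and a known noise level $\sigma$, one estimate has error $O((\Phi\sigma^2/\lambda)^{1/4})$, whatever the constraint. For sparse, non-negative and low-rank constraints the error is $O((\Phi\sigma^2/\lambda)^{1/2})$. For $\Phi\ge44$, we prove that no black-box method with $e^{\sqrt n}$ oracle calls on $n$ samples improves the dependence on $\Phi$ and $\lambda$, either over all constraints or over the general class that gives the faster rate. The upper bounds extend to $k$ components, with a final step whose cost is exponential in $k$.

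## 1. Introduction

Principal component analysis (PCA) is often run under a constraint, such as sparsity or non-negativity. The constrained problem is usually solved only approximately, and it inherits the sensitivity of PCA to outliers. Building on Xu et al. (2013), Yang & Xu (2015) gave a framework that makes such "PCA-like" solvers robust. Their main error bound (their Theorems 1 and 2) has three limitations. 1) It stays above a constant times $\rho^{1/4}$ however strong the signal is, and for $k$ components it is informative only when $\rho<1/(2k)$. 2) An inexact solver adds a second such floor. 3) It exploits the constraint only through sparsity, and with a convex solver it depends polynomially on the ambient dimension $p$.

The first limitation has been studied mostly without constraints. Jambulapati et al. (2020; 2024) capture a $1-O(\rho\log(1/\rho))$ fraction of the top variance for small $\rho$. Chen et al. (2025) obtain an error that vanishes with the signal strength $\lambda$, but it is of order $\sqrt{p/\lambda}$ under isotropic noise. For $\rho\ge1/2$ one must output a list (Charikar et al., 2017). The list-decoding methods of Raghavendra & Yau (2020), Bakshi & Kothari (2021) and Ivkov & Kothari (2022) use sum-of-squares certificates for the inlier distribution and polynomially many samples in $p$.

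On the second limitation, approximate solvers have been used for robust *mean* estimation, in general norms by Steinhardt et al. (2018) and for sparse means by Iakovidis & Pensia (2026). Steinhardt et al. also recover an unconstrained rank-$k$ structure, with an output of rank $15k$ and $\rho\le1/3$. Their paper is the closest in method to this one.

On the third, efficient algorithms are known for an $s$-sparse spike (Balakrishnan et al., 2017; Cheng et al., 2022; Diakonikolas et al., 2024). They require small $\rho$ and on the order of $s^2\log p$ samples, and in that regime their dependence on $\rho$ is better than ours. Ozminkowski et al. (2026) give statistical bounds for robust covariance estimation under general constraints.

This paper addresses the three limitations together. We assume that the solver's guarantee holds on every input, that an exact projection is available, and that a bound on the noise level is known. When all components of the signal are sought, both floors disappear and the solver's accuracy only multiplies the noise level. For factors that give no mass to hyperplanes, this holds for every $\rho<1$ with the smallest possible list. For a single spike and $\Phi\ge44$, we prove matching lower bounds in the black-box model. We know of no earlier result of either kind for general constraints. One consequence is a polynomial-time algorithm for a single sparse spike that has small error once $n\gg\log p$ and $\lambda\gg1+s\sqrt{\log p/n}$. For strong spikes this allows $n\ll s^2$.

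**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_1$ the entrywise $\ell_1$ norm. The singular values of $A$ are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, padded with zeros. The constants $C,c$ are universal unless stated otherwise.

## 2. Algorithms

### 2.1. Problem Setup

We observe $y_1,\dots,y_n\in\mathbb R^p$. An unknown set $G$ of $t=\alpha n$ samples is authentic, where $\alpha=1-\rho$:
$$y_i=Ax_i+n_i,\qquad i\in G.$$
Here $A\in\mathbb R^{p\times d}$ has rank $d$ and the $n_i\sim N(0,I_p)$ are independent. The $x_i$ are i.i.d. and independent of the noise. Their law $\nu$ is centered, isotropic and sub-Gaussian with constant $\theta$. The other samples are arbitrary and may depend on the authentic ones.

Fix $h\in[0,1/2]$ and $r\in(0,1]$ such that
$$\nu\{x:|\langle v,x\rangle|\le r\}\le h\quad\text{for all unit }v.\tag{1}$$
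By compactness of the sphere, such an $r$ exists whenever $h$ exceeds the largest mass of a hyperplane through the origin. Yang & Xu assume that this mass is below $1/2$. For Gaussian factors one may take $r=h$.

For $k\le d$, let $A_k$ be a best rank-$k$ approximation of $A$. The goal is to estimate the projection $\Pi$ onto its column space.

### 2.2. General Formulation of PCA-like Algorithms

Let $\mathcal U=-\mathcal U$ be a closed set of unit vectors, the feasible directions. Let $\mathcal C$ be a compact set of positive semidefinite (PSD) matrices of trace at most one that contains $uu^\top$ for all $u\in\mathcal U$. A set $\mathcal C$ larger than this models a relaxation. We only need a solver for one component.

**Definition 1.** *A solver is $\Phi$-workable, for $\Phi\ge1$, if for every PSD matrix $M$ it returns $\hat X\in\mathcal C$ with $\langle M,\hat X\rangle\ge\Phi^{-1}\max_{u\in\mathcal U}u^\top Mu$.*

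Thus $\Phi$ corresponds to $1/(1-\eta)$ in Yang & Xu. Their definition asks for less, since it compares only with $\Pi$ and only on the matrices their algorithm produces.

Let $\mathcal K=\{au:a\ge0,\ u\in\mathcal U\}$, and let $P(y)$ be a nearest point of $\mathcal K$ to $y$. Computing $P$ is the rank-one case $M=yy^\top$ of the problem. For sparsity it is hard thresholding. We use three quantities:

- the seminorm $\|y\|_{\mathcal U}=\max_{u\in\mathcal U}|\langle u,y\rangle|$;
- the *compatibility constant* $\psi\in[1,\infty]$, the least number such that every difference $v$ of two points of $\mathcal K$ lies in $\psi\|v\|\operatorname{conv}(\mathcal U)$;
- the noise width $\omega=\mathbb E\max_{X\in\mathcal C}\big(\frac1n\sum_{i\in G}n_i^\top Xn_i\big)^{1/2}$.

The algorithm is given a number
$$\sigma\ge1+\omega+\sqrt2\,\lambda_{k+1}(A).\tag{2}$$
For $k=d$ the right side does not involve $A$.

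If $\mathcal C=\{uu^\top:u\in\mathcal U\}$, Gordon's inequality gives $\omega\le1+w(\mathcal U)/\sqrt n$, where $w$ is the Gaussian width (Vershynin, 2018). The main examples follow.

1. *Standard PCA:* $\psi=1$, $\Phi=1$ and $w^2\le p$.
2. *Non-negative PCA* (up to a global sign): $\psi\le\sqrt2$ and $w^2\le p$. The better of the normalized positive and negative parts of the top eigenvector gives $\Phi=2$.
3. *Sparse and non-negative sparse PCA:* $\psi\le2$ and $w^2\le Cs\log(ep/s)$.
4. *Components that are $p_1\times p_2$ matrices of rank at most $q$:* $\psi\le\sqrt2$ and $w^2\le Cq(p_1+p_2)$.
5. *The semidefinite relaxation of sparse PCA* (d'Aspremont et al., 2007): $\mathcal U$ is the set of $s$-sparse unit vectors and $\mathcal C=\{X\succeq0:\operatorname{tr}X\le1,\ \|X\|_1\le s\}$. Here $\Phi\le2$ is attainable in polynomial time. Bernstein's inequality applied entrywise gives $\omega^2\le1+Cs\sqrt{\log p/n}$ when $\log p\le n$.

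The bounds on $\psi$ follow by splitting a difference into at most four orthogonal members of $\mathcal K$.

The penalized solver FPS (Vu et al., 2013), which maximizes $\langle M,X\rangle-\mu\|X\|_1$, also fits example 5. The sparse optimum $V$ lies between $\max_jM_{jj}$ and $s\max_jM_{jj}$, so one of $O(\log 2s)$ dyadic values of $\mu$ has $V/4\le\mu s\le V/2$. For that value, a $(1-\eta)$-accurate output divided by $\max\{1,\|\hat X\|_1/s\}$ lies in $\mathcal C$ and has value at least $(1-\eta)V/4$.

### 2.3. Outlier-Robust PCA-like Algorithm

A large variance may come from the signal or from outliers, so it does not tell us what to delete. Algorithm 1 instead collects the solver's outputs in a matrix $Q$ and asks the solver for variance that ridge regression on $Q$ leaves unexplained. The authentic samples contribute at most $2k$ to the effective dimension of this regression. If that dimension is much larger, outliers are responsible and can be deleted. If it is small and nothing is left unexplained, the regression has denoised the authentic samples.

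**Algorithm 1: Denoising.** *Input:* the samples, $k$, $\sigma$ and $\varepsilon\in(0,1]$.

Set $m=2k/\varepsilon$, $J=\{1,\dots,n\}$, $Q=0$ and all charges $c_i=0$. Repeat:

1. Let $Y$ have rows $\sqrt{k/(n\sigma^2)}\,y_i^\top$ for $i\in J$. Put $K=YQY^\top$, $R=(I+K)^{-1}$ and $H=I-R$.
2. If $\operatorname{tr}H>m$, add $\delta H_{ii}$ to each $c_i$, $i\in J$, with the largest $\delta$ that keeps all $c_i\le1$. Delete from $J$ every $i$ with $c_i=1$, and go to Step 1.
3. Call the solver on $M=Y^\top RY$ to obtain $\hat X$.
4. If $\langle M,\hat X\rangle>16m$, replace $Q$ by $(1-\frac1{2m})Q+\frac1{2m}\hat X$ and go to Step 1.
5. Otherwise return $J$ and $\hat y_i=\sum_{j\in J}H_{ij}y_j$ for $i\in J$.

**Algorithm 2: Subspace estimation.** *Input:* as above, together with $t$, $h$ and a list size $\ell$.

1. Run Algorithm 1 and set $\hat f_i=P(\hat y_i)$ for $i\in J$.
2. Let $N=C_0k$ for a universal integer $C_0$. Repeat $\lceil20\alpha^{-2N}\log n\rceil$ times: draw $N$ independent uniform indices from $J$, and record a least-squares $k$-dimensional subspace for the corresponding $\hat f_i$.
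3. Put $g=t-2\varepsilon n$ and $b=\lfloor ht\rfloor+2\varepsilon n$. For $j=1,\dots,\ell$, let $q_j=g-(j-1)b$, and stop if $q_j\le0$ or fewer than $q_j$ indices remain. Otherwise choose the recorded subspace $L_j$ whose $q_j$-th smallest distance to the remaining $\hat f_i$ is least. Remove the set $T_j$ of the $q_j$ remaining indices nearest to it.
4. Return the projections onto the $L_j$.

Several ingredients are borrowed. The $H_{ii}$ are ridge leverage scores (Alaoui & Mahoney, 2015). Step 4 of Algorithm 1 is a Frank–Wolfe step for a log-determinant, as in optimal design (Khachiyan, 1996). Diakonikolas et al. (2021) filter by leverage in the Euclidean norm. Algorithm 2 combines RANSAC (Fischler & Bolles, 1981) with a least-quantile fit (Rousseeuw, 1984), and Chen et al. (2025) also run RANSAC after a first reduction. The new element is the coupling of the design step with the filter, which lets Algorithm 1 work in an arbitrary seminorm through an approximate solver.

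## 3. Theoretical Guarantees

All proofs are in the appendices.

### 3.1. Upper Bound of Subspace Distance

The first result is deterministic. It does not use the normalization of $\mathcal U$ or the trace bound on $\mathcal C$.

**Theorem 1.** *Let the solver be $\Phi$-workable. Let $G$ be any index set on which $y_i=f_i+e_i$, where the $f_i$ lie in a subspace of dimension at most $k$ and*
$$\frac1n\sum_{i\in G}e_i^\top Xe_i\le\sigma^2\quad\text{for all }X\in\mathcal C.\tag{3}$$
*Then Algorithm 1 deletes at most $\varepsilon n$ members of $G$, and*
$$\frac1n\sum_{i\in G\cap J}\|\hat y_i-f_i\|_{\mathcal U}^2\le\frac{169\,k\Phi\sigma^2}{\varepsilon}.$$
*It makes at most $1+n\log(1+kD^2/(n\sigma^2))$ solver calls, where $D^2=\max_i\max_{X\in\mathcal C}y_i^\top Xy_i$.*

**Remark.** Steinhardt et al. (2018) estimate a mean from an $\alpha$ fraction of inliers with variance $\sigma_0^2$ in a general norm, given a $\kappa$-approximate convex relaxation. For strongly convex norms they obtain error $O(\sigma_0\sqrt\kappa/\alpha)$ with probability $\Omega(\alpha)$, and they leave the rate $1/\sqrt\alpha$ open. Apply Theorem 1 with $\mathcal U$ the dual unit ball, $\mathcal C$ their relaxation together with the $uu^\top$, and all $f_i$ equal to the mean. Take $k=\Phi=1$, $\sigma^2=\kappa\alpha\sigma_0^2$ and $\varepsilon=\alpha/2$. By Markov's inequality, at least $\alpha n/4$ of the $\hat y_i$ are within $37\sigma_0\sqrt{\kappa/\alpha}$ of the mean. This gives that rate, without strong convexity.

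Our main result bounds the error of the estimated subspace.

**Theorem 2.** *Suppose that the column space of $A_k$ lies in $\mathcal K$, the solver is $\Phi$-workable, and (1) and (2) hold. Let $0<\varepsilon\le\alpha/10$, with $\varepsilon n$ an integer, and let $\ell\ge1$ satisfy*
$$(\ell+1)\,\alpha\,(1-\ell h/2)>1+(\ell+1)(\ell+2)\varepsilon.\tag{4}$$
*Let $n\ge C_\theta d/\varepsilon^2$. With probability at least $1-4e^{-c_\theta\varepsilon^2n}-n^{-10}$, one of the at most $\ell$ projections $\hat\Pi$ returned by Algorithm 2 satisfies*
$$\|(I-\hat\Pi)A_k\|_F^2\le\mathcal B:=\frac{C}{r^4\varepsilon^3}\min\Big\{\psi^2k\Phi\sigma^2,\ \sqrt{k\Phi}\,\sigma\|A_k\|_F\Big\},\tag{5}$$
*and hence $\|\hat\Pi-\Pi\|_F^2\le2\mathcal B/\lambda_k(A)^2$. The constants $C_\theta,c_\theta$ depend only on $\theta$.*

**Remark.** 1) If $\nu$ gives no mass to hyperplanes, $h$ and $\varepsilon$ can be taken small, and (4) holds with $\ell=\lfloor1/\alpha\rfloor$. Under the weaker assumption of Yang & Xu, $h=1/2$ allows $\ell=1$ for every $\rho<1/3$.

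2) The first term of (5) does not involve $\lambda_1(A)$. The second needs no assumption on $\mathcal U$. The two terms parallel the fast and slow rates of atomic-norm denoising (Bhaskar et al., 2013).

3) In the notation of Yang & Xu, $f(B)\ge B\|A\|^2$, $B_1>2\rho$ and $\delta_k\le\|A\|^2$. Hence $B_2^2\ge k(2\rho+c_2\eta\beta)$, and their bound on the squared error is at least $2dB_2$ for every $A$. The trivial bound is $2k$, so theirs is informative only if $2k\rho<1$. For $k=d$ and finite $\psi$, our bound tends to zero as $\lambda_k(A)$ grows, at fixed $\rho$ and $\Phi$.

4) Our bound does not shrink as $\rho\to0$. For $k<d$ it treats the remaining factors as noise. With very few outliers and a narrow eigengap, the bound of Yang & Xu can therefore be smaller.

Substituting the examples of Section 2.2 gives the following.

**Corollary 1.** *Fix $\rho<1$. Suppose that $\nu$ gives no mass to hyperplanes, $k=d$, $\log p\le n$ and $n\ge Cd$, and that the column space of $A$ lies in $\mathcal K$. With probability at least $1-4e^{-cn}-n^{-10}$, one of at most $\lfloor1/\alpha\rfloor$ outputs satisfies*
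$$\|\hat\Pi-\Pi\|_F\le C\sqrt{k\tau}\,/\,\lambda_k(A),$$
*with $\tau$ as in the table. Here $C,c$ depend only on $\rho$, $\theta$ and the dependence of $r$ on $h$ in (1).*

| Solver | $\tau$ |
|---|---|
| Standard PCA; non-negative PCA ($k=1$) | $1+p/n$ |
| Sparse PCA; non-negative sparse PCA ($k=1$) | $\Phi\,(1+s\log(ep/s)/n)$ |
| Rank-$q$ matrix components | $\Phi\,(1+q(p_1+p_2)/n)$ |
| Semidefinite relaxation or FPS | $1+s\sqrt{\log p/n}$ |

For standard PCA, this keeps only the last term of Corollary 1 of Yang & Xu. For FPS, their factor $p/n$ is replaced by $s\sqrt{\log p/n}$.

### 3.2. Lower Bound of Expressed Variance

The expressed variance of $\hat\Pi$ is $\mathrm{E.V.}=\|\hat\Pi A\|_F^2/\|A_k\|_F^2$. Since $\|\hat\Pi A\|_F^2\ge\|A_k\|_F^2-\|(I-\hat\Pi)A_k\|_F^2$, Theorem 2 gives the next bound.

**Corollary 2.** *In the setting of Theorem 2, the same $\hat\Pi$ has $\mathrm{E.V.}\ge1-\mathcal B/\|A_k\|_F^2$.*

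The corresponding bound of Yang & Xu is at most $1-\eta$, however strong the signal.

### 3.3. Complexity

Algorithm 1 makes at most $n$ deletion steps. Its number of solver calls is $n$ times a logarithm of the magnitude of the data, and each iteration takes polynomially many arithmetic operations. Algorithm 2 adds at most $n$ projections and $\alpha^{-O(k)}\operatorname{poly}(n,p,\ell)$ operations. This is polynomial for fixed $k$ and $\rho$. It is also polynomial whenever $2k\rho<1$, which covers every case in which the bound of Yang & Xu is informative.

## 4. Optimality

For $k=d=1$ and $\lambda=\|A\|^2$, the two terms of (5) give errors of order $\psi(\Phi\sigma^2/\lambda)^{1/2}$ and $(\Phi\sigma^2/\lambda)^{1/4}$. We now show that both have the right dependence on $\Phi$ and $\lambda$. A *black-box method* may be randomized and may use unlimited computation. It knows all numerical parameters, but it learns about $\mathcal U$ only by calling the solver and $P$.

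**Theorem 3.** *Fix a rational $\rho\in(0,1)$, $\ell\ge1$, $\Phi\ge44$ and $\lambda>0$. Let $k=d=1$, let $\nu$ be uniform on $\{\pm1\}$, let $p=n^3+1$, and let $n\to\infty$ with $\rho n$ an integer. Consider a black-box method that makes at most $e^{\sqrt n}$ calls and outputs $\ell$ unit vectors. For each of (a) and (b) there are a set $\mathcal U$, a $\Phi$-workable solver, a vector $A\in\mathcal K$ and an adversary with the following properties. We have $\lambda\le\|A\|^2\le3\lambda$, the value $\sigma=3$ satisfies (2), and with probability $1-o(1)$ every output $\hat u$ satisfies*

*(a) $\sin\angle(\hat u,A)\ge c\rho\min\{1,(\Phi/\lambda)^{1/2}\}$, where moreover $\psi\le2$;*

*(b) $\sin\angle(\hat u,A)\ge c\rho\min\{1,(\Phi/\lambda)^{1/4}\}$.*

The next two limits hold for all estimators.

**Proposition 1.** *Let $k=d=1$, let $\nu$ be Gaussian, and let $\|A\|^2=\lambda$.*

*(a) Let $\ell<\lfloor1/\alpha\rfloor\le p$. For any method with list size $\ell$ there is a 1-sparse $A$ such that, with probability at least $1/(\ell+1)$, every output makes an angle of at least $\pi/4$ with $A$.*

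*(b) Let $2\le s\le p$. Every single-output estimator has, for some $s$-sparse $A$ and some adversary,*
$$\mathbb E\|\hat\Pi-\Pi\|_F^2\ge c\min\Big\{1,\ \frac{\rho^2+s\log(ep/s)/n}{\lambda}\Big\}.$$

So the list size in Corollary 1 is optimal. For one sparse Gaussian spike and fixed $\rho\in(0,1/2)$, any constant-factor sparse PCA solver yields the minimax rate.

## 5. Conclusion

Given an exact projection and a bound on the noise level, a solver with a uniform approximation guarantee suffices for robust constrained PCA. When the factors give no mass to hyperplanes, this holds at every outlier fraction below one, with a list when needed. The approximation factor multiplies the noise variance, and for one spike and $\Phi\ge44$ this cost is unavoidable in the black-box model. We have not determined the best dependence on $k$, or on $\rho$ near $0$ and $1$. We also leave open whether the last step can be made polynomial in $k$ at constant $\rho$.

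## Appendix A. Proof of Theorem 1

At any point of the run let $G'=G\cap J$. Write $Y_{G'}=F+E$, where the rows of $F$ and $E$ are the $f_i$ and $e_i$ scaled as in Step 1. Let $W$ be the orthogonal projection of $\mathbb R^{G'}$ onto the column space of $F$, so that $\operatorname{tr}W\le k$ and $(I-W)F=0$. The matrix $Q$ always lies in $\operatorname{conv}(\mathcal C\cup\{0\})$. Hence (3) gives
$$\|EQ^{1/2}\|_F^2\le k,\qquad\|Eu\|^2\le k\quad(u\in\mathcal U).\tag{6}$$

**Deletions.** Let $K'$ be the principal block of $K$ on $G'$. By the Schur complement formula, the same block of $R$ dominates $(I+K')^{-1}$. So the block of $H$ is dominated by $H'=I-(I+K')^{-1}$, which satisfies $H'\preceq I$ and $H'\preceq K'$. Therefore
$$\sum_{i\in G'}H_{ii}\le\operatorname{tr}(WH')+\operatorname{tr}((I-W)H')\le k+\|(I-W)EQ^{1/2}\|_F^2\le2k.$$
In Step 2 we have $\operatorname{tr}H>2k/\varepsilon$, so $G$ receives at most an $\varepsilon$ fraction of the new charge. The total charge never exceeds $n$, and each deleted sample has charge one. Thus at most $\varepsilon n$ members of $G$ are deleted.

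**Termination.** Let $\Psi=\log\det(I+K)$, which starts at zero. Consider an update in Step 4, and put $\gamma=1/(2m)$ and $\hat K=Y\hat XY^\top$. The change in $\Psi$ is
$$\log\det\big(I-\gamma H+\gamma R^{1/2}\hat KR^{1/2}\big)\ge\log\det(I-\gamma H)+\log\big(1+\gamma\operatorname{tr}(R\hat K)\big).$$
Here we used $(I-\gamma H)^{-1}\succeq I$, and $\det(I+Z)\ge1+\operatorname{tr}Z$ for PSD $Z$. Since $\log(1-x)\ge-2x$ on $[0,1/2]$ and $\operatorname{tr}H\le m$, the first term is at least $-1$. Since $\operatorname{tr}(R\hat K)=\langle M,\hat X\rangle>16m$, the second exceeds $\log9$. So each update raises $\Psi$ by more than one.

Let $\Lambda=\log(1+kD^2/(n\sigma^2))$, so that $\log(1+K_{ii})\le\Lambda$ at all times. Deleting sample $i$ divides the determinant by a Schur complement that is at most $1+K_{ii}$, so it lowers $\Psi$ by at most $\Lambda$. Hadamard's inequality gives $\Psi\le|J|\Lambda$. Hence there are at most $n\Lambda$ updates. Each execution of Step 2 deletes a sample, so the algorithm stops, after at most $1+n\Lambda$ solver calls.

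**Accuracy.** At the end, Definition 1 gives
$$u^\top Y^\top RYu\le\Delta^2:=16\Phi m=32k\Phi/\varepsilon\qquad(u\in\mathcal U).$$
The rows of $Z=(HY)_{G'}-F$ are the scaled errors $\hat y_i-f_i$. We bound the rows of $WZ$ and $(I-W)Z$ separately.

Since $H=I-R$, we have $Zu=Eu-(RYu)_{G'}$. By (6) and $R^2\preceq R$, it follows that $\|Zu\|\le\sqrt k+\Delta$. Thus $|(WZu)_i|\le\sqrt{W_{ii}}\,(\sqrt k+\Delta)$ for every $u\in\mathcal U$. The squared seminorms of the rows of $WZ$ therefore sum to at most $k(\sqrt k+\Delta)^2$.

Since $H=KR$ and $(I-W)F=0$,
$$(I-W)Zu=(I-W)EQ^{1/2}z,\qquad z=Q^{1/2}Y^\top RYu.$$
As $RKR\preceq R$, we have $\|z\|\le\Delta$. So each row of $(I-W)Z$ has seminorm at most $\Delta$ times the Euclidean norm of the same row of $(I-W)EQ^{1/2}$. By (6), these squared seminorms sum to at most $k\Delta^2$.

By Minkowski's inequality, the root sum of squares of the row seminorms of $Z$ is at most $\sqrt k(\sqrt k+2\Delta)\le13k\sqrt{\Phi/\varepsilon}$. Squaring and multiplying by $\sigma^2/k$ proves the theorem. ∎

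## Appendix B. Proof of Theorem 2

We use the VC inequality (Vershynin, 2018, Chapter 8, with the bounded differences inequality). For $N$ i.i.d. points from any law on $\mathbb R^k$, with probability at least $1-e^{-2Nu^2}$, the empirical and true masses of every slab $\{|\langle v,x\rangle|\le r\}$ differ by at most $C\sqrt{k/N}+u$.

**A good event.** Put $f_i=A_kx_i$ and $e_i=y_i-f_i$. With probability at least $1-4e^{-c_\theta\varepsilon^2n}$ the following three statements hold.

- (i) $\sum_{i\in G}x_ix_i^\top\preceq2tI$. This is sub-Gaussian covariance concentration, as $t\ge10\varepsilon n\ge C_\theta d$.
- (ii) For every unit $v$, at most $\lfloor ht\rfloor+\varepsilon n$ indices $i\in G$ have $|\langle v,x_i\rangle|\le r$. This follows from (1) and the VC inequality.
- (iii) Condition (3) holds. The maximum that defines $\omega$ is $n^{-1/2}$-Lipschitz in the noise, so it is at most $\omega+1$ with probability at least $1-e^{-n/2}$. By (i) and $\operatorname{tr}X\le1$, the terms $(A-A_k)x_i$ add at most $\sqrt2\lambda_{k+1}(A)$.

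We work on this event. Write $A_k=BV^\top$, where $V$ has $k$ orthonormal columns. Then $f_i=B\bar x_i$ with $\bar x_i=V^\top x_i\in\mathbb R^k$, and the $\bar x_i$ also satisfy (i) and (ii). Let $G'=G\cap J$, so that $|G'|\ge t-\varepsilon n$ by Theorem 1.

**Projection.** Let $a_i=\|\hat y_i-f_i\|_{\mathcal U}$, $\delta_i=\|\hat f_i-f_i\|$ and $\bar a=13\sigma\sqrt{k\Phi/\varepsilon}$. Put $\mathcal E^2=\frac1n\sum_{G'}\delta_i^2$. Because $f_i\in\mathcal K$ and $\hat f_i$ is a nearest point of $\mathcal K$,
$$\delta_i^2\le2\langle\hat y_i-f_i,\hat f_i-f_i\rangle.$$
The right side is at most $2\psi a_i\delta_i$. It is also at most $2a_i(\|\hat f_i\|+\|f_i\|)\le2a_i(2\|f_i\|+\delta_i)$, which gives $\delta_i^2\le8a_i\|f_i\|+4a_i^2$. Theorem 1, (i) and the Cauchy–Schwarz inequality now yield
$$\mathcal E\le2\psi\bar a,\qquad\mathcal E^2\le8\sqrt2\,\bar a\|A_k\|_F+4\bar a^2.\tag{7}$$

**Some recorded subspace is good.** A uniform index from $J$ lies in $G'$ with probability at least
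$$\frac{\alpha-\varepsilon}{\alpha-\varepsilon+\rho}\ge\frac1{1+2\rho/\alpha}\ge\alpha^2.$$
Condition on all $N$ indices of a trial lying in $G'$. They are then i.i.d. and uniform on $G'$, and two events each have probability at least $3/4$.

First, by Markov's inequality, the drawn $\delta_i^2$ sum to at most $8N\mathcal E^2/\alpha$. Second, by (ii), every slab contains at most a fraction $(\alpha h+\varepsilon)/(\alpha-\varepsilon)\le2/3$ of $G'$. For $C_0$ large, the VC inequality shows that every slab contains at most $3N/4$ of the drawn points. The drawn $\bar x_i\bar x_i^\top$ then sum to at least $(Nr^2/4)I$.

Each trial therefore has both properties with probability at least $\alpha^{2N}/2$, and some trial has them with probability at least $1-n^{-10}$. Let $L'$ be its subspace and $\Pi'$ the projection onto $L'$. The subspace $L'$ fits the drawn $\hat f_i$ at least as well as the true subspace does. By the triangle inequality, the squared distances from the drawn $f_i$ to $L'$ sum to at most $32N\mathcal E^2/\alpha$. Hence
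$$\|(I-\Pi')B\|_F^2\le128\,\mathcal E^2/(\alpha r^2).$$
By (i), $\frac1n\sum_G\operatorname{dist}(f_i,L')^2\le256\,\mathcal E^2/r^2$. Define
$$\varrho=\frac{17\,\mathcal E}{r\sqrt\varepsilon},\qquad G^\circ=\{i\in G':\delta_i+\operatorname{dist}(f_i,L')\le\varrho\}.$$
The inequalities of Minkowski and Markov give $|G^\circ|\ge|G'|-\varepsilon n\ge g$.

**Some selected subspace is good.** Let $S_j=\sum_{i=0}^j(g-ib)$. Then $S_0\le n$, and (4) gives $S_\ell>n$. Let $j_0\le\ell$ be the least index with $S_{j_0}>n$. By minimality $g-j_0b>0$, so $q_1,\dots,q_{j_0}$ are positive.

Let $j\le j_0$, and suppose that each earlier round removed at most $b$ members of $G^\circ$. Then at least $q_j$ members remain, and their $\hat f_i$ are within $\varrho$ of $L'$. So round $j$ is executed, and $\operatorname{dist}(\hat f_i,L_j)\le\varrho$ for all $i\in T_j$.

If $|T_j\cap G^\circ|\le b$ held for all $j\le j_0$, each $T_j$ would contain at least $g-jb$ indices outside $G^\circ$. Together with $G^\circ$, these would give at least $S_{j_0}>n$ distinct indices, which is impossible. So there is a first $j\le j_0$ for which $T=T_j\cap G^\circ$ has more than $b$ members. Let $\hat\Pi$ be the projection onto $L_j$.

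For $i\in T$ we have $\|(I-\hat\Pi)B\bar x_i\|\le2\varrho$. By (ii), every slab misses at least $\varepsilon n$ members of $T$, so $\sum_T\bar x_i\bar x_i^\top\succeq r^2\varepsilon nI$. Therefore $r^2\varepsilon n\|(I-\hat\Pi)B\|_F^2\le4n\varrho^2$, that is,
$$\|(I-\hat\Pi)A_k\|_F\le34\,\mathcal E/(r^2\varepsilon).$$

The first inequality of (7) now gives the first term of (5). If $\bar a\le\|A_k\|_F$, the second inequality of (7) gives $\mathcal E^2\le16\bar a\|A_k\|_F$, and hence the second term. Otherwise the second term follows from $\|(I-\hat\Pi)A_k\|_F^2\le\|A_k\|_F^2\le\bar a\|A_k\|_F$. Finally,
$$\|\hat\Pi-\Pi\|_F^2=2\|(I-\hat\Pi)\Pi\|_F^2\le2\|(I-\hat\Pi)A_k\|_F^2/\lambda_k(A)^2.\qquad∎$$

## Appendix C. Proof of Theorem 3

We hide one dense direction among the sparse ones and show that neither oracle has to reveal it. The outliers cancel its first-order trace through an unbalanced two-point mixture, a device used by Brennan & Bresler (2020).

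**The instance.** Write $\mathbb R^p=\mathbb R\times\mathbb R^{p_0}$ with $p_0=n^3$, and index the first coordinate by $0$. Set
$$\tau^2=\min\{\lambda,\ \rho^2\Phi/640\}\ \text{ in (a)},\qquad\tau^2=\min\{\lambda,\ \rho\sqrt{\Phi\lambda/640}\}\ \text{ in (b)}.$$
Put $v=1+16\tau^2/\rho^2$, $u=2\sqrt n$ and $s=\lceil10uv\rceil$. Draw $w\sim N(0,I/p_0)$ and let $A=(\sqrt\lambda,\tau w)$.

Let $\mathcal S$ be the set of unit vectors with at most $s$ nonzero entries outside coordinate $0$. In (a), $\mathcal U$ consists of $\mathcal S$ and the unit vectors in the span of $(1,0)$ and $(0,w)$. In (b), it consists of $\mathcal S$ and $\pm A/\|A\|$. Let $\mathcal C=\{aa^\top:a\in\mathcal U\}$.

The solver returns the best direction in $\mathcal S$ whenever Definition 1 permits this, and the best direction in $\mathcal U$ otherwise. The map $P$ breaks ties in favor of $\mathcal S$.

Let the $\xi_i$ be independent uniform signs. Independently, let $\zeta_i=1$ with probability $1-\rho/2$, and $\zeta_i=-(2-\rho)/\rho$ otherwise. Then $\mathbb E\zeta_i=0$ and $|\zeta_i|\le2/\rho$. The samples are
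$$y_i=(\sqrt\lambda\,\xi_i,\ \tau\xi_i\zeta_iw)+n_i,\qquad n_i\sim N(0,I_p).$$

With probability $1-o(1)$, the pair $(w,\zeta)$ has three properties:

- $1/2\le\|w\|^2\le2$;
- any $s$ entries of $w$ have norm at most $\|w\|/2$;
- at least $t$ of the $\zeta_i$ equal $1$.

Call this event $\Omega_1$. On it, declare the first $t$ samples with $\zeta_i=1$ authentic. Given $(w,\zeta)$, this is an instance of the model with $\lambda\le\|A\|^2\le3\lambda$. The Gaussian width of $\mathcal U$ is $O(\sqrt{s\log p})=o(\sqrt n)$, so $\sigma=3$ satisfies (2).

In (a), every $s$-sparse $z$ and every real $\beta$ satisfy $\|\beta w-z\|^2\ge(\|\beta w\|^2+\|z\|^2)/2$. So any difference of two points of $\mathcal K$ is a sum of two points of $\mathcal K$ whose norms add up to at most twice its norm. Thus $\psi\le2$.

**A change of measure.** Let $Y'$ be the $n\times p_0$ data matrix without column $0$, and let $a=\tau(\xi_i\zeta_i)_{i\le n}/\sqrt{p_0}$. Given $(\xi,\zeta)$, the pairs $(\sqrt{p_0}\,w_j,\ Y'_{\cdot j})$ are i.i.d. copies of $(\gamma,\ z+a\gamma)$, where $\gamma\in\mathbb R$ and $z\in\mathbb R^n$ are independent standard Gaussians. Call the joint law of all variables $\mathbb P$.

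Define $\mathbb Q$ in the same way, but with the pairs $(\gamma+\langle a,z\rangle,\ z)$. At a pair $(x,y)$, the log-likelihood ratio is $(\langle a,y\rangle^2-\|a\|^2x^2)/2$. Its mean under $\mathbb P$ is $\|a\|^4/2$. Hence
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\frac{8\tau^4n^2}{\rho^4p_0}=o(1).$$

Under $\mathbb Q$, the data and $\xi$ are independent of $\zeta$ and of a standard Gaussian vector $\gamma'$, and
$$w=\gamma'/\sqrt{p_0}+\tau\,Y'^\top(\xi_i\zeta_i)_{i\le n}/p_0.$$
With probability $1-o(1)$ we have $\|Y'\|\le2\sqrt{p_0}$. Conditionally on such data and on $\xi$, Hoeffding's lemma gives $\mathbb E\,e^{\langle b,w\rangle}\le e^{v\|b\|^2/(2p_0)}$ for all $b$.

Under this condition, Hsu et al. (2012) show that for each fixed PSD matrix $M'$, with probability at least $1-e^{-u}$,
$$w^\top M'w\le\frac v{p_0}\Big(\operatorname{tr}M'+2\sqrt{u\operatorname{tr}(M'^2)}+2u\|M'\|\Big)\le\frac v{p_0}\big(2\operatorname{tr}M'+3u\|M'\|\big).\tag{8}$$

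Consider the *public run*, in which both oracles optimize exactly over $\mathcal S$. Its queries and outputs depend only on the data and the method's coins. Let $\Omega_2$ be the event that (8) holds for the lower-right block $M'$ of every matrix query in this run, and for $M'=bb^\top$ whenever $(y_0,b)$ is a vector query or an output. By a union bound, $\mathbb Q(\Omega_2)\ge1-o(1)-(e^{\sqrt n}+\ell)e^{-u}=1-o(1)$. By Pinsker's inequality, $\mathbb P(\Omega_1\cap\Omega_2)=1-o(1)$.

**The real run equals the public run.** We argue on $\Omega_1\cap\Omega_2$, by induction over the queries. Up to sign, every direction in $\mathcal U\setminus\mathcal S$ has the form $(\cos\phi,\ \sin\phi\,w/\|w\|)$.

For a matrix query $M$, let $V$ be its optimum over $\mathcal S$. Coordinate vectors give $V\ge M_{00}$ and $V\ge\operatorname{tr}M'/p_0$. The $s$ largest entries of a top eigenvector of $M'$ give $V\ge s\|M'\|/p_0$. So (8) yields $w^\top M'w\le5vV$, and a hidden direction has value at most
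$$\big(2+10v\sin^2\phi/\|w\|^2\big)V.$$
In (a), the factor is at most $22+320\tau^2/\rho^2\le\Phi$. In (b), we have $\sin^2\phi/\|w\|^2\le\tau^2/\lambda\le1$, so the factor is at most $12+160\tau^4/(\rho^2\lambda)\le\Phi$. The solver therefore answers from $\mathcal S$.

For a vector $(y_0,b)$, inequality (8) gives
$$\langle w,b\rangle^2/\|w\|^2\le10uv\|b\|^2/p_0\le s\|b\|^2/p_0.\tag{9}$$
The $s$ largest entries of $b$ have squared norm at least $s\|b\|^2/p_0$. So each hidden direction is matched by a member of $\mathcal S$ with the same angle $\phi$, and $P$ also answers from $\mathcal S$.

**The error.** Let $\phi$ now be the angle between $A$ and coordinate axis $0$, so that $\sin^2\phi\ge\tau^2/(6\lambda)$. By (9) and the Cauchy–Schwarz inequality, every output satisfies $\cos^2\angle(\hat u,A)\le\cos^2\phi+(s/p_0)\sin^2\phi$. For large $n$ this gives
$$\sin^2\angle(\hat u,A)\ge\tau^2/(12\lambda).$$
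Substituting $\tau$ gives (a) and (b). Averaging over $(w,\zeta)\in\Omega_1$ produces a fixed instance. ∎

## Appendix D. Proof of Proposition 1

(a) Generate $\ell+1$ independent batches of $t$ samples, with spikes on distinct coordinate axes. Pad with zeros to $n$ samples and shuffle. Any one batch may be the authentic one. A unit vector makes an angle below $\pi/4$ with at most one axis, so every list misses some axis. One fixed axis is therefore missed with probability at least $1/(\ell+1)$.

(b) Without outliers, the minimax risk from $t\le n$ samples is at least $c\min\{1,\ s\log(ep/s)/(n\lambda)\}$ (Cai et al., 2013). This bound applies here because the adversary may add zeros.

For the other term, take unit vectors $u,u'$ supported on the first two coordinates, with $\sin\angle(u,u')=\min\{1,\ \rho/(2\sqrt\lambda)\}$. The laws $N(0,I+\lambda uu^\top)$ and $N(0,I+\lambda u'u'^\top)$ have KL divergence
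$$\frac{\lambda^2\sin^2\angle(u,u')}{2(1+\lambda)}\le\frac{\rho^2}8,$$
and hence total variation distance at most $\rho/4$. Couple $t$ samples from each law optimally. By Markov's inequality, at most $\rho n$ pairs differ, with probability at least $3/4$.

On that event, either adversary can add the differing samples of the other set, pad with zeros and shuffle. The two data sets then coincide. So one of the two risks is at least $\frac3{16}\|uu^\top-u'u'^\top\|_F^2\ge c\min\{1,\rho^2/\lambda\}$. Taking the larger of the two lower bounds completes the proof. ∎
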